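\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dL}{\mathbb{L}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wht}{\widehat{\theta}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cvgas}{\overset{\textnormal{a.s.}}{\longrightarrow}}
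\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[RCAR process with infinite memory in the coefficients]{Least squares in an autoregressive process whose random coefficients have infinite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pro\"ia and Soltane proved that the least squares estimator of an RCAR$(p)$ process with MA(1) coefficients is asymptotically normal around a biased limit, and left infinite memory open. We treat coefficients that are general linear processes. If their noises have bounded densities, any finite moment of the process forces their spectral densities to be bounded. Under this bound, one moment of order $r$ gives a non-degenerate asymptotic normality. Any $r>8$ is enough in general, any $r>4$ for sub-Gaussian noises or ARMA coefficients, and $r=4$ for finite memory. The value $4$ cannot be lowered.
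\end{abstract}

\maketitle

\section{Introduction and Motivations}

We study the ordinary least squares (OLS) estimator in the random coefficient autoregression
\begin{equation}
\label{RCAR}
X_t=\sum_{i=1}^p b_{i,t}\,X_{t-i}+\veps_t .
\end{equation}
For coefficients that are independent over time, it is consistent for their mean $\theta$ and asymptotically normal, see \cite{NQ}. Serial correlation changes this. For MA(1) coefficients, \cite{PS18} when $p=1$ and \cite{PS20} for all $p$ show that the OLS converges to some $\theta^*$, different from $\theta$ in general, and is asymptotically normal around it. The latter theorem requires fourth-order moments, noises with vanishing odd moments, and parameters outside a pathological set. Its proof solves a finite linear system between empirical moments. No such system is available when the coefficients have infinite memory, and the authors point to this case, AR(1) coefficients in particular, as a harder problem.

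Models of this kind go back to \cite{Tj}. For $p=1$, their moments are studied by \cite{Ka}, who gives both necessary conditions and sufficient conditions in the Gaussian case. The limit theorems that we know of rely on additional structure. \cite{BBR} treat coefficients driven by a finite Markov chain. \cite{DT} control the functional dependence of iterated random maps under a conditional contraction with deterministic constants. For $p=1$, this requires a bounded conditional moment of $b_{1,t}$ given the past, which excludes Gaussian AR(1) coefficients. Strong mixing can also be transferred from the coefficients to the process under drift and minorization conditions, see \cite{LT} and the references therein. However, even an AR(1) sequence need not be mixing \cite{An}.

In this paper, we assume neither mixing nor conditional contraction, and we take
\begin{equation}
\label{Coef}
b_{i,t}=\theta_i+\sum_{j\geq0}\alpha_{i,j}\,\eta_{i,t-j}\qquad\text{with}\qquad\sum_{j\geq0}\alpha_{i,j}^2<+\infty .
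\end{equation}
The noises $(\veps_t),(\eta_{1,t}),\dots,(\eta_{p,t})$ are mutually independent, centered, i.i.d. sequences indexed by $\dZ$, with $\dE[\veps_0^2]=\sigma^2\in(0,+\infty)$ and $\dE[\eta_{i,0}^2]=1$. We set $\alpha_{i,j}=0$ for $j<0$. After a time shift of each noise, we may assume that $\alpha_{i,0}\neq0$ unless $b_{i,t}$ is constant. The model of \cite{PS20}, whose uncorrelated noises we understand as independent, is the case where $\alpha_{i,j}=0$ for $j\geq2$.

Section \ref{SecRes} contains the results. We first show that a moment of $X_t$ already restricts the memory of the coefficients, and then that no further restriction is needed for asymptotic normality. Section \ref{SecEx} gives examples and discusses sharpness. The proofs are in Section \ref{SecPro}, and the auxiliary inequalities are in the Appendix.

\section{Influence of infinite memory in the coefficients}
\label{SecRes}

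Let $\Phi_t=(X_t,\dots,X_{t-p+1})^\top$ and $b_t=(b_{1,t},\dots,b_{p,t})^\top$. Let $A_t$ be the companion matrix with first row $b_t^\top$, so that \eqref{RCAR} reads $\Phi_t=A_t\Phi_{t-1}+\veps_te_1$. We always assume the usual stationarity condition
\begin{equation}
\label{Lyap}
\inf_{n\geq1}\ \frac1n\,\dE[\ln\|A_n\cdots A_1\|]<0 ,
\end{equation}
which is weaker than the condition $\dE[\ln\|A_1\|]<0$ of \cite{PS20}. Put $\psi_{t,s}=e_1^\top A_t\cdots A_{s+1}e_1$ for $t>s$, $\psi_{s,s}=1$, and $\psi_{t,s}=0$ for $t<s$. The OLS built on the stationary solution is
\[
\wht=S_{n-1}^{-1}\sum_{t=1}^n\Phi_{t-1}X_t\qquad\text{where}\qquad S_n=\sum_{t=0}^n\Phi_t\Phi_t^\top .
\]
We start with some standard facts.

\begin{prop}
\label{PropErgo}
The unique strictly stationary solution of \eqref{RCAR} is the ergodic process
\begin{equation}
\label{Causal}
X_t=\sum_{s\leq t}\psi_{t,s}\,\veps_s .
\end{equation}
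If $\dE[X_0^2]<+\infty$, then $\Lambda_0=\dE[\Phi_0\Phi_0^\top]$ is invertible and
\[
\wht\cvgas\theta^*=\Lambda_0^{-1}\dE[\Phi_0X_1]=\theta+\Lambda_0^{-1}\dE[\Phi_0\Phi_0^\top(b_1-\theta)].
\]
\end{prop}

The spectral density of $(b_{i,t})$ is $|a_i|^2/2\pi$, where $a_i(\omega)=\sum_j\alpha_{i,j}\de^{\di j\omega}$. Our first theorem says that long memory in a coefficient, at any frequency, destroys all the moments of the process.

\begin{thm}
\label{ThmMem}
Assume that $\dE[|X_0|^r]<+\infty$ for some $r>0$. If the distribution function of $\eta_{i,0}$ is H\"older continuous, for example if $\eta_{i,0}$ has a bounded density, then $a_i$ is essentially bounded.
\end{thm}

Let $\cI$ be the set of the indices $i$ such that $\alpha_{i,j}\neq0$ for infinitely many $j$, and define
\[
W_t=\Phi_{t-1}(X_t-\Phi_{t-1}^\top\theta^*)\qquad\text{and}\qquad L_n=\frac1n\Var\Big(\sum_{t=1}^nW_t\Big).
\]
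A centered variable $\eta$ is sub-Gaussian if $\dE[\de^{x\eta}]\leq\de^{Cx^2}$ for some $C$ and all $x\in\dR$. Our main result is the following.

\begin{thm}
\label{ThmTLC}
Assume that, for each $i\in\cI$, either $a_i$ is essentially bounded or the distribution function of $\eta_{i,0}$ is H\"older continuous. Assume that $\dE[|X_0|^r]<+\infty$, and that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $r>4$, and $\eta_{i,0}$ is sub-Gaussian for all $i\in\cI$;
\item[(b)] $r>4+2\gamma$, for some $0<\gamma\leq2$ such that $\sum_{i,j}|\alpha_{i,j}|^\gamma<+\infty$;
\item[(c)] $r=4$ and $\cI=\varnothing$.
\end{enumerate}
Then, for large $n$, the eigenvalues of $L_n$ stay in a compact subset of $(0,+\infty)$, and
\[
\sqrt n\,L_n^{-1/2}\Lambda_0\,(\wht-\theta^*)\cvgl\cN(0,I_p).
\]
If moreover each $a_i$ has a version that is continuous at $0$, for example if the weights are summable, then $L_n$ tends to a positive definite matrix $L$ and
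\[
\sqrt n\,(\wht-\theta^*)\cvgl\cN(0,\Lambda_0^{-1}L\Lambda_0^{-1}).
\]
\end{thm}

\begin{thm}
\label{ThmRat}
Assume that $\dE[|X_0|^r]<+\infty$, and that either \textnormal{(b)} holds with $\gamma\leq1$ or \textnormal{(c)} holds. Then
\[
\limsup_{n\to+\infty}\ \frac{n}{2\ln\ln n}\,\|\wht-\theta^*\|^2=\lambda_{\max}(\Lambda_0^{-1}L\Lambda_0^{-1})\qquad\textnormal{a.s.}
\]
\end{thm}

\begin{rem}
The value $\gamma=2$ is always allowed in (b). Hence, if the $\eta_{i,0}$ have bounded densities, a moment of order $r>8$ gives the asymptotic normality with no hypothesis at all on the weights. If they are Gaussian or uniform, $r>4$ is enough. Bounded spectral densities do not imply summable weights, nor continuity at $0$, and this is why we normalize by $L_n$. For causal ARMA coefficients, every $\gamma\in(0,2]$ is allowed, so Theorems \ref{ThmTLC} and \ref{ThmRat} hold for all noises as soon as $r>4$.
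\end{rem}

\begin{rem}
Case (c) contains Thms. 2.2 and 2.3 of \cite{PS20}. Even for MA(1) coefficients, it removes the pathological set and the conditions on odd and mixed moments. It also shows that $L$ is invertible, and gives the exact constant in the rate of convergence.
\end{rem}

\section{Illustration and Perspectives}
\label{SecEx}

Take $p=1$ and Gaussian noises, and put $a_*=\|a_1\|_\infty$. We have $|x|^r\leq\exp(r(\theta^2+(x-\theta)^2-1/2))$, and the covariance matrix of $(b_1,\dots,b_k)$ has norm at most $a_*^2$. Hence
\[
\dE[|b_1\cdots b_k|^r]\leq\exp\big(rk\,(\theta^2+2a_*^2-1/2)\big)\qquad\text{when}\qquad4ra_*^2\leq1 .
\]
It follows that \eqref{Lyap} and (a) hold for every filter such that $a_*<1/4$, if $|\theta|\leq3/5$. This includes the AR(1) coefficients $b_t-\theta=\rho\,(b_{t-1}-\theta)+\tau\eta_t$ with $0<4\tau<1-|\rho|$. If $\theta>0$ and $\rho>0$, all the mixed moments of $(b_t-\theta)$ are nonnegative by Wick's formula, so that
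\[
\Lambda_0(\theta^*-\theta)=\sigma^2\sum_{k\geq1}\dE[(b_1-\theta)\,b_0^2\cdots b_{1-k}^2]\geq2\sigma^2\theta\,\Cov(b_1,b_0)>0 .
\]
The OLS is then asymptotically normal around a value that is too large. For ARFIMA coefficients with a positive memory parameter, Theorem \ref{ThmMem} shows instead that $X_t$ has no moment of any positive order, however small the variance of the coefficients is.

The order $4$ cannot be lowered, because of a phenomenon known for ARCH processes \cite{DM}. Take $b_t=3^{-1/4}\eta_t$, so that $\dE[b_0^4]=1$. Then $\dE[|X_0|^r]<+\infty$ exactly when $r<4$, and $\theta^*=0$. The signs of the $X_t$ are i.i.d., symmetric, and independent of the moduli. By the Paley--Zygmund inequality, $(\sum_{t=1}^nX_{t-1}X_t)^2\geq\frac14\sum_{t=1}^nX_{t-1}^2X_t^2$ with probability at least $3/16$. Since $\dE[X_0^2X_1^2]=+\infty$, the ergodic theorem shows that $\sqrt n\,(\wht-\theta^*)$ is not tight.

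Some questions remain. We do not treat the endpoint $r=4$ when the memory is infinite. We do not know whether $r>4$ suffices when the weights decay slowly and the noises are not sub-Gaussian, or whether Theorem \ref{ThmMem} extends to discrete noises.

\section{Technical proofs}
\label{SecPro}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_w$ is the norm of $\dL^w$ or $\ell^w$.

\subsection{Proof of Proposition \ref{PropErgo}}

The sequence $(A_t,\veps_t)$ is stationary, ergodic and integrable. Under \eqref{Lyap}, Thm. 1.1 of \cite{BP} states that \eqref{Causal} converges a.s. and is the unique stationary solution. It is ergodic as a function of i.i.d. variables. A nontrivial linear combination of the $X_s$, with last index $t$, is a nonzero multiple of $\veps_t$ plus an independent variable. All the covariance matrices of the process are thus positive definite, and the ergodic theorem gives the convergence. \qed

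\medskip

We record three facts for later use. The variable $\psi_{t,s}$ is the sum, over the paths $s=t_0<\dots<t_m=t$ with steps at most $p$, of the products $\prod_lb_{t_l-t_{l-1},t_l}$. Hence
\begin{equation}
\label{Rec}
\psi_{t,s}-\sum_{i=1}^pb_{i,t}\,\psi_{t-i,s}=\psi_{t,s}-\sum_{i=1}^p\psi_{t,s+i}\,b_{i,s+i}=\ind_{\{t=s\}} .
\end{equation}
If $\psi'$ is built on other coefficients $b'$, this gives the resolvent identity
\begin{equation}
\label{Res}
\psi_{t,s}-\psi'_{t,s}=\sum_{s<u\leq t}\ \sum_{i=1}^p\psi_{t,u}\,(b_{i,u}-b'_{i,u})\,\psi'_{u-i,s} .
\end{equation}
Finally, replacing $\veps_0$ by an independent copy $\veps_0'$ changes $X_k$ by $\psi_{k,0}(\veps_0'-\veps_0)$. For any $r>0$, we deduce that
\begin{equation}
\label{Mom}
\dE[|X_0|^r]<+\infty\quad\Longrightarrow\quad\dE[|\veps_0|^r]<+\infty\quad\text{and}\quad\sup_k\dE[|\psi_{k,0}|^r]<+\infty .
\end{equation}

\subsection{Proof of Theorem \ref{ThmMem}}

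We tilt the noise at a frequency where $a_i$ is large. The cost of the tilt does not depend on the frequency, while the resulting growth of $x_t=\psi_{t,0}$ does. We may assume that $\alpha_{i,0}\neq0$. Put
\[
U_t=\max(1,|x_{t-i}/x_t|),\qquad V_t=1+\sum_{l\neq i}|b_{l,t}|,\qquad x^*_t=\max_{t-i<u\leq t}|x_u| ,
\]
with $U_t=1$ when $x_{t-i}=0$. Condition on $(\eta_{i,u})_{u<t}$ and on all the other noise sequences. If $x_{t-i}\neq0$, the ratio $x_t/x_{t-i}$ is then $\alpha_{i,0}\eta_{i,t}$ plus a constant. For $s>0$ smaller than the H\"older exponent, the conditional mean of $U_t^s$ is therefore bounded, and $\dE[(U_1\cdots U_n)^s]\leq C^n$.

Since $x^*_{t-1}\leq U_tx^*_t$, we have $|x_{t-l}|\leq U_{t-p+1}\cdots U_t\,x^*_t$ for $0\leq l\leq p$. Together with \eqref{Rec}, this gives, for $t\geq1$,
\begin{equation}
\label{Grow}
\max(1,|b_{i,t}|)\,|x_{t-i}|\leq V_t\,U_{t-p+1}\cdots U_t\,x^*_t .
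\end{equation}
Let $s_0=0$, and let $s_{m+1}\in(s_m,s_m+i]$ satisfy $|x_{s_{m+1}}|=x^*_{s_m+i}$. By \eqref{Grow}, no $x_{s_m}$ vanishes. Take $n=ik$, and multiply the inequalities \eqref{Grow} at the $k$ distinct times $s_0+i,\dots,s_{k-1}+i$ of $[1,n]$. We obtain
\begin{equation}
\label{Grow2}
\sum_{m=0}^{k-1}\ln^+|b_{i,s_m+i}|\leq\Big(\ln\max_{t\leq n}|x_t|+p\sum_{t=1}^n\ln U_t\Big)+\sum_{t=1}^n\ln V_t .
\end{equation}
By \eqref{Mom} and Markov's inequality, there is $C_0$ such that, for all $n$, the bracket exceeds $C_0n$ with probability at most $2^{-n}/4$, and the last sum exceeds $C_0n$ with probability at most $1/4$.

Let $g(x)=\ind_{\{x>0\}}-\dP(\eta_{i,0}>0)$ and $\kappa=\dE[\eta_{i,0}\,g(\eta_{i,0})]>0$. For $\omega\in\dR$, define a probability measure by
\[
\frac{d\dQ}{d\dP}=\prod_{j=1}^n\big(1+\cos(j\omega)\,g(\eta_{i,j})\big)\leq2^n .
\]
The law of $(V_t)$ is unchanged. Whatever $\omega$ and $n$ are, the right-hand side of \eqref{Grow2} is thus at most $2C_0n$ with $\dQ$-probability at least $1/2$. Under $\dQ$, the noises are still independent and, for $1\leq t\leq n$, the variable $b_{i,t}$ has variance at most $2\sum_j\alpha_{i,j}^2$ and mean
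\[
\theta_i+\kappa\operatorname{Re}\Big(\de^{-\di t\omega}\sum_{j<t}\alpha_{i,j}\de^{\di j\omega}\Big).
\]
The Fourier series of the square integrable function $a_i$ converges to $a_i(\omega)$ for almost every $\omega$ \cite{Ca}. If $a_i$ is not essentially bounded, we can choose such an $\omega$, with $\omega/\pi$ irrational and $|a_i(\omega)|$ as large as we wish. Fix $K>1$. By the equidistribution of $(t\omega)$ and Chebyshev's inequality, if $|a_i(\omega)|$ and then $n$ are large, the number of $t\in[1,n]$ with $|b_{i,t}|\leq K$ has $\dQ$-mean at most $k/8$. With $\dQ$-probability at least $3/4$, this number is at most $k/2$, and the left-hand side of \eqref{Grow2} is at least $(k/2)\ln K$. Hence $\ln K\leq4iC_0$ for all $K$, which is absurd. \qed

\subsection{Proof of Theorem \ref{ThmTLC}}
\label{SecProTLC}

By Theorem \ref{ThmMem}, all the $a_i$ are bounded. In particular, the autocovariances of the coefficients are square summable. Fix $d\geq1$ such that $\alpha_{i,j}=0$ when $i\notin\cI$ and $j>d$. Fix $q\in(4,r)$ in case (a), $q\in(4+2\gamma,r)$ in case (b), and $q=4$ in case (c). We write $\delta_k$ for a generic deterministic sequence that decays faster than any power of $k$. By Lemmas \ref{LemAll} and \ref{LemDec}, $\eta_{i,0}$ has moments of all orders for $i\in\cI$, and $\|\psi_{k,0}\|_q\leq\delta_k$.

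If $Z$ is a function of the noises, let $Z^{(t)}$ be its shift by $t$ time units, and set
\[
T_nZ=\sum_{t=1}^nZ^{(t)}\qquad\text{and}\qquad N(Z)=\sup_{n\geq1}\sqrt{\Var(T_nZ)/n}.
\]
The seminorm $N$ is subadditive along series converging in $\dL^2$, and $N(Z)^2\leq\sum_{t\in\dZ}|\Cov(Z,Z^{(t)})|$.

Let $\cG$ be generated by the $\eta_\nu$ for $\nu=(i,j)\in\cI\times\dZ$. Let $\dE_\nu$ be the integration with respect to $\eta_\nu$ alone, and $\Delta_\nu Z=Z-\dE_\nu Z$. For $M\geq0$, let $\cP_M$ be the closure in $\dL^2$ of the polynomials of degree at most $M$ in these variables. Let $\Pi_M$ be the orthogonal projection on $\cP_M$, and $\Pi_M^\perp=\dE[\,\cdot\,|\,\cG]-\Pi_M$. These projections commute with the shift and with $\dE_\nu$. Expanding in products of orthogonal polynomials, we also have
\begin{equation}
\label{Comm}
\Pi_M(\eta_\nu\,\dE_\nu Z)=\eta_\nu\,\dE_\nu\Pi_{M-1}Z .
\end{equation}

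The coordinates of $W_0$ are centered linear combinations of the $X_{-l}X_{-l'}$ for $0\leq l,l'\leq p$, and
\begin{equation}
\label{Exp}
X_{-l}X_{-l'}=\sum_{s,s'\leq0}Y\veps_s\veps_{s'}\qquad\text{where}\qquad Y=\psi_{-l,s}\,\psi_{-l',s'} .
\end{equation}
Call $k=\max(1,-s,-s')$ the \emph{span} of the term $Z=Y\veps_s\veps_{s'}$. There are $O(k)$ terms of span $k$. For each of them, $Y$ is a polynomial in $(b_u)_{-k<u\leq0}$ and $\|Z\|_2\leq\delta_k$, so the series converges in $\dL^2$. The theorem will follow from three propositions. The first one is the main step.

\begin{prop}
\label{PropVar}
Every term $Z$ of span $k$ satisfies $N(Z)\leq\delta_k$.
\end{prop}

\begin{proof}
Given $\cG$, the variables $Z$ and $Z^{(t)}$ are independent for $|t|>k+d$. Thus
\begin{equation}
\label{Loc}
N(Z-\dE[Z\,|\,\cG])\leq\sqrt{2(k+d)+1}\,\|Z\|_2 .
\end{equation}
Moreover $\dE[Z\,|\,\cG]=\sigma^2\ind_{\{s=s'\}}\bar Y$, where $\bar Y=\dE[Y\,|\,\cG]$. It remains to bound $N(\bar Y)$, which is zero in case (c). In case (b), put $w=2$. In case (a), put $\gamma=2$ and fix $1<w<\min(2,q/4)$. In both cases, $w<q/(2+\gamma)$. Define
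\[
v_j=\sum_{i\in\cI}\ \sum_{-k<u\leq0}|\alpha_{i,u-j}|,\qquad\text{so that}\qquad\sum_jv_j^\gamma\leq Ck^2 .
\]

\emph{Step 1: the influence of one noise.} We use the coupling of \cite{Wu}. Fix $\nu=(i,j)\in\cI\times\dZ$, and let a prime mean that $\eta_\nu$ is replaced by an independent copy $\eta_\nu'$. Let $\partial_{i,u}$ be the derivative with respect to $b_{i,u}$, and put
\[
\xi=\eta_\nu-\eta_\nu'\qquad\text{and}\qquad D_\nu=\sum_u\alpha_{i,u-j}\,\partial_{i,u}Y .
\]
By \eqref{Res}, $\psi_{t,s}-\psi'_{t,s}=\xi\sum_u\alpha_{i,u-j}\psi_{t,u}\psi'_{u-i,s}$ and $\partial_{i,u}\psi_{t,s}=\psi_{t,u}\psi_{u-i,s}$. Applying this once or twice, factor by factor, we get
\begin{gather*}
|Y|+|Y'|\leq G_2,\qquad|Y-Y'|\leq|\xi|v_jG_3,\qquad|D_\nu|+|D_\nu'|\leq v_jG_3,\\
|Y-Y'-\xi D_\nu|\leq\xi^2v_j^2G_4,\qquad|D_\nu-D_\nu'|\leq|\xi|v_j^2G_4 .
\end{gather*}
Here $G_m$ is a sum of $O(k^2)$ products of $m$ factors of the form $|\psi_{t,u}|$ or $|\psi'_{t,u}|$. In each product, one factor has $t-u\geq k/3-p$. By H\"older's inequality, $\|G_m\|_{q/m}\leq\delta_k$. In the same way, $\|\partial_{i,u}Y\|_{q/3}\leq\delta_k$.

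If $\gamma\leq1$, put $R_\nu=\Delta_\nu Y$. This is the mean of $Y-Y'$ with respect to $\eta_\nu'$, and
\[
|Y-Y'|\leq|\xi|^\gamma v_j^\gamma G_2^{1-\gamma}G_3^\gamma .
\]
If $\gamma>1$, put $R_\nu=\Delta_\nu Y-\eta_\nu\dE_\nu D_\nu$. This is the mean with respect to $\eta_\nu'$ of the variable $(Y-Y'-\xi D_\nu)+\eta_\nu(D_\nu-D_\nu')$. With $\zeta=1+|\eta_\nu|+|\eta_\nu'|$, the modulus of this variable is at most
\[
C\zeta^2\min(v_jG_3,v_j^2G_4)\leq C\zeta^2v_j^\gamma G_3^{2-\gamma}G_4^{\gamma-1} .
\]
In both situations, the product of the $G_m$ has norm at most $\delta_k$ in $\dL^{q/(2+\gamma)}$. Since $\zeta$ has all moments,
\begin{equation}
\label{Rem}
\|R_{i,j}\|_w\leq\delta_k\,v_j^\gamma .
\end{equation}

\emph{Step 2: summing the influences.} In case (b), let $\Pi=\Pi'=\dE[\,\cdot\,|\,\cG]$. In case (a), let $\Pi=\Pi_M$ and $\Pi'=\Pi_{M-1}$, for an integer $M\geq1$ that will be chosen independently of $k$. These operators are bounded from $\dL^w$ to $\dL^2$, by Lemma \ref{LemHyp} in case (a), and \eqref{Comm} extends to $\dL^w$ by density. The inequality of \cite{ES} gives
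\[
\Var(T_n\Pi Y)\leq\sum_{\nu\in\cI\times\dZ}\|\Pi\Delta_\nu T_nY\|_2^2 ,
\]
and we have
\[
\Pi\Delta_{i,j}T_nY=\ind_{\{\gamma>1\}}\,\eta_{i,j}\,\dE_{i,j}\sum_u\alpha_{i,u-j}\,\Pi'\partial_{i,u}T_nY+\sum_{t=1}^n\Pi R_{i,j-t}^{(t)} .
\]
The convolution by $(\alpha_{i,j})_j$ has norm $\|a_i\|_\infty$ on $\ell^2$. The derivative $\partial_{i,u}T_nY$ has at most $k$ terms, and it vanishes unless $1-k<u\leq n$. Hence, when $\gamma>1$,
\[
\sum_j\Big\|\sum_u\alpha_{i,u-j}\,\Pi'\partial_{i,u}T_nY\Big\|_2^2\leq\|a_i\|_\infty^2\sum_u\|\Pi'\partial_{i,u}T_nY\|_2^2\leq n\,\delta_k .
\]
By \eqref{Rem} and Young's inequality, the remainders contribute at most
\[
\delta_k\sum_j\Big(\sum_{t=1}^nv_{j-t}^\gamma\Big)^2\leq n\,\delta_k\Big(\sum_jv_j^\gamma\Big)^2 .
\]
Therefore $N(\Pi Y)\leq\delta_k$, which settles case (b).

\emph{Step 3: the high degrees in case \textnormal{(a)}.} It remains to show that $N(\Pi_M^\perp Y)\leq\delta_k$ for some fixed $M$. Take a smooth partition of unity $(\chi_\ell)_{\ell\geq0}$ on $\dR$, where $\chi_0$ is supported in $[-2,2]$ and, for $\ell\geq1$, $\chi_\ell(x)=\chi(2^{-\ell}x)$ with $\chi$ supported in $\{1/2\leq|x|\leq2\}$. Write $Y=\sum_{\ell\geq0}Y_\ell$, where
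\[
Y_\ell=Y\sum_{(\ell_{i,u})}\ \prod_{i=1}^p\ \prod_{-k<u\leq0}\chi_{\ell_{i,u}}(b_{i,u}) ,
\]
the sum being over the families of nonnegative integers with total $\ell$. There are at most $2^{\ell+pk}$ of them.

On $\{Y_\ell\neq0\}$, we have $\prod_{i,u}(1+|b_{i,u}|)\geq2^{\ell-pk}$. By \eqref{Crude}, this event has probability at most $\min(1,C^k\de^{-c\ell})\leq(C^k\de^{-c\ell})^\epsilon$, for any $\epsilon\in(0,1)$. Lemma \ref{LemDec} also gives $\|Y\|_{q/2}\leq C\de^{-ck}$. Taking $\epsilon$ small in H\"older's inequality, we find $c_1>0$ such that
\begin{equation}
\label{Small}
\|Y_\ell\|_2\leq C\de^{-c_1(k+\ell)} .
\end{equation}

Next, $Y$ is a sum of at most $4^k$ monomials, of degree at most $2$ in each variable. For $h\in\{0,1,2\}$, a change of scale shows that $x^h\chi_\ell(x)=\int\de^{\di xy}\mu(dy)$, for a complex measure such that $\int(1+|y|)^m|\mu|(dy)\leq C_m4^\ell$ for all $m\geq0$. Take products of these measures, and use $(1+|x|_\infty)^m\leq\sum_{i,u}(1+|x_{i,u}|)^m$. We obtain
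\[
Y_\ell=\int_{\dR^{pk}}\exp\Big(\di\sum_{i,u}x_{i,u}b_{i,u}\Big)\mu_\ell(dx)\qquad\text{with}\qquad\int(1+|x|_\infty)^m|\mu_\ell|(dx)\leq C_mK^{k+\ell},
\]
where $K$ does not depend on $m$.

In the notation of Lemma \ref{LemCov}, the conditional mean of the integrand given $\cG$ is $e_{\tilde x}$ times a constant of modulus at most $1$. Here $\tilde x_{i,j}=\sum_ux_{i,u}\alpha_{i,u-j}$, so $|\tilde x_{i,j}|\leq|x|_\infty v_j$. Set
\[
\rho_k(t)=\sum_{i\in\cI}\ \sum_{-k<u,u'\leq0}|\Cov(b_{i,u},b_{i,u'+t})|+\sum_jv_jv_{j-t}(v_j+v_{j-t})+\Big(\sum_jv_j^2v_{j-t}^2\Big)^{1/2} .
\]
Young's inequality and $\|v\|_2\leq Ck$ give $\sum_t\rho_k(t)^2\leq Ck^6$. At $\tilde x$ and at the shift of $\tilde y$ by $t$, the quantity $\rho$ of Lemma \ref{LemCov} is at most $p\,(1+|x|_\infty)^2(1+|y|_\infty)^2\rho_k(t)$. Integrating the lemma in $x$ and $y$, we get
\begin{equation}
\label{Far}
|\Cov(\Pi_M^\perp Y_\ell,\Pi_M^\perp Y_\ell^{(t)})|\leq C_MK^{2(k+\ell)}\rho_k(t)^{M+1} .
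\end{equation}
The same covariance is also bounded by $\|Y_\ell\|_2^2$. Take the geometric mean of the two bounds, with weight $\kappa=2/(M+1)$ on \eqref{Far}, and sum over $t$. By \eqref{Small},
\[
N(\Pi_M^\perp Y_\ell)\leq C_M\,k^3\big(K^\kappa\de^{-(1-\kappa)c_1}\big)^{k+\ell} .
\]
Neither $K$ nor $c_1$ depends on $M$. We can thus fix $M$ so that the bracket is smaller than $1$, and sum over $\ell$.
\end{proof}

Call \emph{local} a square integrable function of finitely many noise variables. Call \emph{admissible} a real sequence $(\beta_j)_{j\in\dZ}$ that is either summable or of the form $\beta_j=\alpha_{i,u-j}$. Its Fourier transform $\widehat\beta$ is bounded, and the product of two admissible sequences is summable. A \emph{form of order} $m\geq1$ is a variable
\[
U=\sum_{j_1,\dots,j_m}\ \prod_{l=1}^m\beta^l_{j_l}\,g_l(\eta_{i_l,j_l}) .
\]
Here $i_l\in\cI$, each $\beta^l$ is admissible, each $g_l$ is a polynomial with $\dE[g_l(\eta_{i_l,0})]=0$, and the sum is restricted to distinct pairs $(i_l,j_l)$. Let $\cV$ be the linear span of the local variables and of the forms of order $1$. The next step is in the spirit of the limit theorems of \cite{Gi} and \cite{AF} for a fixed polynomial of a linear process.

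\begin{prop}
\label{PropApp}
Every term $Z$ of \eqref{Exp} is a limit of elements of $\cV$ for the seminorm $N$.
\end{prop}

\begin{proof}
Let $Z_m$ be the conditional mean of $Z$ given the noises with times in $[-m,0]$. Then $Z_m-\dE[Z_m\,|\,\cG]$ is local. It tends to $Z-\dE[Z\,|\,\cG]$ for $N$, by \eqref{Loc} applied to $Z-Z_m$.

We turn to $\bar Y$. Write $Y=\sum_h\lambda_hP_h$, where the $P_h$ are monomials in the $b_{i,u}$ with $i\in\cI$, linearly independent in $\dL^2$, and the vector $(\lambda_h)$ is independent of $\cG$. The Gram matrix of the $P_h$ is positive definite, so $Y\in\dL^2$ implies $\lambda_h\in\dL^2$. Thus $\bar Y=\sum_h\dE[\lambda_h]P_h$.

Each $P_h$ is a finite linear combination of forms and constants. To see this by induction on the degree, multiply a form by $\sum_j\beta_j\eta_{i,j}$. The terms where $(i,j)$ is a new pair make a form of the next order. When $(i,j)=(i_l,j_l)$, split $\eta\,g_l(\eta)$ into its centered part and its mean. The centered part gives a form with $\beta^l\beta$ in place of $\beta^l$. For the mean, sum over all $j_l$, and subtract the terms where $(i_l,j_l)$ equals one of the other pairs. This gives forms of lower order, or a constant. These identities are algebraic for finitely supported sequences, and they extend by truncation.

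It remains to approximate a form $U$ of order $m\geq2$. Each product $\prod_lg_l(\eta_{i_l,j_l})$ is orthogonal to all but at most $m!$ such products. By Parseval's identity, for any index $l_0$,
\[
\Var(T_nU)\leq C\int_{[-\pi,\pi]^m}\Big|\sum_{t=1}^n\de^{\di t(\omega_1+\dots+\omega_m)}\Big|^2\prod_l|\widehat{\beta^l}(\omega_l)|^2d\omega\leq Cn\,\|\widehat{\beta^{l_0}}\|_\infty^2\prod_{l\neq l_0}\|\beta^l\|_2^2 .
\]
Replace the sequences one at a time by their Fej\'er truncations $(1-|j|/J)^+\beta^l_j$. These converge in $\ell^2$ as $J\to+\infty$, and their Fourier transforms are bounded by $\|\widehat{\beta^l}\|_\infty$. At each replacement, apply the last inequality to the difference, with $l_0$ distinct from the modified index. This shows that $U$ is a limit of local variables for $N$.
\end{proof}

\begin{prop}
\label{PropPos}
For every $x\in\dR^p\setminus\{0\}$, we have $\liminf_nx^\top L_nx>0$.
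\end{prop}

\begin{proof}
If all the coefficients are constant, then $W_t=\Phi_{t-1}\veps_t$ and $L_n=\sigma^2\Lambda_0$. So assume that $\alpha_{i,0}\neq0$ for some $i$. Put $x_0=0$, $\varphi_0=1$ and $\varphi_l=-\theta_l^*$ for $1\leq l\leq p$, so that $x^\top W_t=\sum_{l,l'}x_l\varphi_{l'}X_{t-l}X_{t-l'}$. Consider the even and finitely supported sequence
\[
H_u=\sum_{l-l'=u}(x_l\varphi_{l'}+x_{l'}\varphi_l) .
\]

We first check that $H\neq0$. It is classical that $\varphi(z)=\sum_l\varphi_lz^l$ has no zero in the closed unit disc. Indeed, let $\varphi(z)=(1-\lambda z)\sum_l\tilde\varphi_lz^l$ and $V_t=\sum_l\tilde\varphi_lX_{t-l}$. The prediction error $V_t-\lambda V_{t-1}$ is nonzero and orthogonal to $V_{t-1}$, whence $|\lambda|<1$. If $H=0$, the function $\sum_lx_lz^l/\varphi(z)$ is holomorphic near the closed disc, purely imaginary on the circle, and zero at the origin. It then vanishes, which contradicts $x\neq0$.

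For $s<s'$, the coefficient of $\veps_s\veps_{s'}$ in $\sum_{t=1}^nx^\top W_t$ is
\[
Q^n_{s,s'}=\sum_{t=1}^n\sum_{l,l'}(x_l\varphi_{l'}+x_{l'}\varphi_l)\,\psi_{t-l,s}\,\psi_{t-l',s'} .
\]
For all $s$ and $s'$, the same sum over $t\in\dZ$ converges absolutely in $\dL^2$, and equals
\[
Q_{s,s'}=\sum_{t,t'}\psi_{t,s}\,H_{t-t'}\,\psi_{t',s'} .
\]
Fix $h\geq1$. Bessel's inequality, conditionally on the coefficients, gives $n\,x^\top L_nx\geq\sigma^4\sum_{s=1}^n\|Q^n_{s,s+h}\|_2^2$. For $s\geq1$, the norm $\|Q^n_{s,s+h}\|_2$ only depends on $n-s$, and tends to $\|Q_{0,h}\|_2$ as $n-s\to+\infty$. Hence $\liminf_nx^\top L_nx\geq\sigma^4\|Q_{0,h}\|_2^2$.

If the proposition fails, the symmetric and stationary array $Q$ is therefore a.s. diagonal. The second identity of \eqref{Rec} then gives, for all $u\in\dZ$,
\[
\sum_{t\geq0}\psi_{t,0}\,H_{t-u}=Q_{0,u}-\sum_{l=1}^pQ_{0,u+l}\,b_{l,u+l}=Q_{0,0}\Big(\ind_{\{u=0\}}-\sum_{l=1}^pb_{l,0}\ind_{\{u=-l\}}\Big) .
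\]
Let $m$ be the largest index with $H_m\neq0$. For $u=-m$, the left-hand side is $H_m$, so $Q_{0,0}$ is a function of $b_0$. Taking $u=1-m,2-m,\dots$ in turn, we see that every $\psi_{t,0}$ is a function of $b_0$. This is impossible, because $\psi_{i,0}$ is $\alpha_{i,0}\eta_{i,i}$ plus a function of the other noise variables.
\end{proof}

We can now prove Theorem \ref{ThmTLC}. We claim that every $F\in\cV$ has $N(F)<+\infty$ and satisfies
\begin{equation}
\label{Char}
\dE\big[\de^{\di\,T_n(F-\dE[F])/\sqrt n}\big]-\de^{-\Var(T_nF)/2n}\longrightarrow0 .
\end{equation}
A form of order $1$ contributes $\sum_jw_{n,j}\,g(\eta_{i,j})$ to $T_nF/\sqrt n$, with $w_{n,j}=n^{-1/2}\sum_{t=1}^n\beta_{j-t}$. We have $\sum_jw_{n,j}^2\leq\|\widehat\beta\|_\infty^2$. Also $\sup_j|w_{n,j}|\to0$, as one sees by approximating $\beta$ in $\ell^2$ by finitely supported sequences. Thus $T_n(F-\dE[F])/\sqrt n$ is the row sum of a centered $m$-dependent array, with $m$ fixed, whose variances have a bounded sum and which satisfies Lindeberg's condition. The rows can be made finite with an error tending to $0$ in $\dL^2$. By the theorem of \cite{Or}, such row sums tend in law to $\cN(0,v)$ along any subsequence where their variance tends to $v$. This proves \eqref{Char}.

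The finiteness of $N$ and \eqref{Char} are preserved under limits for $N$. By Propositions \ref{PropVar} and \ref{PropApp}, they hold for $F=x^\top W_0$ and all $x\in\dR^p$. Hence $(L_n)$ is bounded, and $n^{-1/2}\sum_{t=1}^nW_t$ tends in law to $\cN(0,L')$ along any subsequence where $L_n\to L'$. By Proposition \ref{PropPos}, every such $L'$ is positive definite. The first part of the theorem now follows from
\begin{equation}
\label{Dec}
\wht-\theta^*=S_{n-1}^{-1}\sum_{t=1}^nW_t\qquad\text{and}\qquad\frac{S_{n-1}}n\cvgas\Lambda_0 .
\end{equation}

Finally, if the $a_i$ are continuous at $0$, so is $\widehat\beta$ for every admissible $\beta$. By Fej\'er's theorem, a form $U$ of order $1$ then satisfies $\Var(T_n(U-\widehat\beta(0)g(\eta_{i,0})))=o(n)$. The ratio $\Var(T_nF)/n$ converges when $F$ is local. It therefore converges for $F\in\cV$, and for the limits of such $F$ for $N$. So $L_n$ converges. \qed

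\subsection{Proof of Theorem \ref{ThmRat}}

The weights are summable, so Theorem \ref{ThmTLC} applies and $L_n\to L$. Let $\cF_j$ be generated by the noises up to time $j$, and put $\pi_jZ=\dE[Z\,|\,\cF_j]-\dE[Z\,|\,\cF_{j-1}]$. The norm $\|\pi_jZ\|_2$ is at most the sum, over the $p+1$ noise variables of time $j$, of the distance between $Z$ and its mean with respect to that variable. For a term $Z$ of span $k$, \eqref{Rem} with $\gamma\leq1$ gives
\[
\|\pi_jZ\|_2\leq\delta_k\big(\ind_{\{-k-d\leq j\leq0\}}+v_j^\gamma\big),
\]
where $v_j^\gamma$ is absent in case (c). Summing over $j$ and over the terms, we obtain Hannan's condition $\sum_j\|\pi_jW_0\|_2<+\infty$. Under this condition, Cor. 2.12 of \cite{Cu} states that, on a suitable probability space, $\sum_{t=1}^nW_t$ is a.s. within $o(\sqrt{n\ln\ln n})$ of a sum of $n$ i.i.d. centered Gaussian vectors with covariance $\sum_t\dE[W_tW_0^\top]=L$. We conclude by \eqref{Dec} and the classical law of the iterated logarithm. \qed

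\appendix

\section{Some inequalities for the polynomial projections}

We keep the notation of Section \ref{SecProTLC}. In particular, the $\eta_\nu$ have all moments for $\nu\in\cI\times\dZ$. The first lemma is a standard form of hypercontractivity.

\begin{lem}
\label{LemHyp}
For $2\leq w<+\infty$ and $P\in\cP_M$, we have $\|P\|_w\leq C_{M,w}\|P\|_2$. For $1<w\leq2$, the projection $\Pi_M$ extends to a bounded operator from $\dL^w$ to $\dL^2$.
\end{lem}

\begin{proof}
Let $w\geq2$. We use the inequality $\|U+V\|_w^2\leq\|U\|_w^2+(w-1)\|V\|_w^2$, valid when $\dE[V\,|\,U]=0$ \cite{Ri}. Expand a polynomial $P$ as $\sum_lh_l(\eta_\nu)P_l$, in the orthonormal polynomials of one of its variables, with $\deg P_l\leq\deg P-l$. Then
\[
\|P\|_w^2\leq\|P_0\|_w^2+K\sum_{l\geq1}\|P_l\|_w^2 ,
\]
where $K\geq1$ bounds $(w-1)\sum_{l\leq M}\|h_l(\eta_\nu)\|_w^2$ for all $\nu$. By induction on the number of variables, $\|P\|_w^2\leq K^{\deg P}\|P\|_2^2$. The bound passes to the closure $\cP_M$. The second statement follows by duality.
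\end{proof}

For $x\in\ell^2(\cI\times\dZ)$, put $e_x=\exp(\di\sum_\nu x_\nu\eta_\nu)$. For general noises, the next lemma replaces the covariance bounds by Hermite rank that are used in the Gaussian case by \cite{BM} and \cite{Ar}. It matters that the first term of $\rho$ keeps the cancellations in $\sum_\nu x_\nu y_\nu$.

\begin{lem}
\label{LemCov}
We have $|\dE[\Pi_M^\perp e_x\,\overline{\Pi_M^\perp e_y}]|\leq C_M\,\rho^{M+1}$, where
\[
\rho=\Big|\sum_\nu x_\nu y_\nu\Big|+\sum_\nu|x_\nu y_\nu|\,(|x_\nu|+|y_\nu|)+\Big(\sum_\nu x_\nu^2y_\nu^2\Big)^{1/2} .
\]
\end{lem}

\begin{proof}
By continuity, we may assume that $x$ and $y$ are finitely supported. Split the square integrable functions of $\eta_\nu$ into orthogonal subspaces $E_0,\dots,E_{M+1}$, possibly trivial, such that $E_0\oplus\dots\oplus E_l$ is the space of polynomials of degree at most $l$ for each $l\leq M$. Let $c_{\nu,l}$ be the inner product of the components of $\de^{\di x_\nu\eta_\nu}$ and $\de^{\di y_\nu\eta_\nu}$ in $E_l$. The expectation to be bounded is the sum of the coefficients of degree larger than $M$ in the polynomial
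\[
\Gamma(z)=\prod_\nu\sum_{l=0}^{M+1}c_{\nu,l}\,z^l .
\]
The space $E_l$ is orthogonal to the polynomials of degree less than $l$. Taylor's formula thus gives $|c_{\nu,l}|\leq C|x_\nu y_\nu|^l$.

Put $f_0(u)=\dE[\de^{\di u\eta_\nu}]$ and $f_1(u)=\dE[\eta_\nu\de^{\di u\eta_\nu}]/(\di u)$, with $f_1(0)=1$. Both functions have modulus at most $1$ and are within $C|u|$ of $1$. Since $c_{\nu,0}=f_0(x_\nu)\overline{f_0(y_\nu)}$ and $c_{\nu,1}=x_\nu y_\nu f_1(x_\nu)\overline{f_1(y_\nu)}$, we get
\[
|c_{\nu,0}|\leq1\qquad\text{and}\qquad|c_{\nu,1}-x_\nu y_\nu c_{\nu,0}|\leq C|x_\nu y_\nu|\,(|x_\nu|+|y_\nu|) .
\]
The lemma is clear if $\rho=0$ or $\rho>1/2$. Otherwise, take $|z|=1/\rho$ and $z_\nu=zx_\nu y_\nu$, so that $|z_\nu|\leq1$. As $|1+z_\nu|\leq1+\operatorname{Re}z_\nu+|z_\nu|^2/2$, the factor of index $\nu$ in $\Gamma(z)$ has modulus at most
\[
\exp\big(\operatorname{Re}z_\nu+C|z_\nu|^2+C|z_\nu|(|x_\nu|+|y_\nu|)\big) .
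\]
By the definition of $\rho$, this gives $|\Gamma(z)|\leq C_M$. By Cauchy's estimate, the coefficient of $z^m$ has modulus at most $C_M\rho^m$, and we sum over $m>M$.
\end{proof}

\section{Moments of the noises and of the products}

\begin{lem}
\label{LemAll}
If $\dE[X_0^2]<+\infty$ and $i\in\cI$, then $\eta_{i,0}$ has moments of all orders.
\end{lem}

\begin{proof}
We may assume that $\eta_{i,0}$ has infinite support. Choose $j\in(-i,0]$ such that $\alpha_{i,mi-j}\neq0$ for infinitely many $m\geq1$. Given $D$, choose $k$ so that at least $D$ of these $m$ are at most $k$. Regard $\psi_{ik,0}$ as a polynomial in $\eta_{i,j},\eta_{i,i},\eta_{i,2i},\dots,\eta_{i,ki}$, the other noise variables being frozen. Only one path from $0$ to $ik$ has $k$ steps of length $i$, so the homogeneous part of degree $k$ is
\[
\prod_{m=1}^k\Big(\alpha_{i,mi-j}\,\eta_{i,j}+\sum_{l=1}^m\alpha_{i,(m-l)i}\,\eta_{i,li}\Big) .
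\]
No factor is zero, since $\alpha_{i,0}\neq0$. Thus $\psi_{ik,0}$ has degree at least $D$ in $\eta_{i,j}$. Its leading coefficient is a nonzero polynomial in the $k$ other variables. It is nonzero with positive probability, because their support is infinite. By \eqref{Mom} and Fubini's theorem, $\dE[\eta_{i,j}^{2D}]<+\infty$.
\end{proof}

\begin{lem}
\label{LemDec}
In the setting of Section \ref{SecProTLC}, the norm $\|\psi_{k,0}\|_q$ decays faster than any power of $k$, and exponentially fast in cases \textnormal{(a)} and \textnormal{(c)}. In case \textnormal{(a)}, we also have
\begin{equation}
\label{Crude}
\dE\Big[\prod_{i=1}^p\prod_{t=1}^k(1+|b_{i,t}|)^{1/(d+1)}\Big]\leq C^k .
\end{equation}
\end{lem}

\begin{proof}
\emph{Cases \textnormal{(a)} and \textnormal{(b)}.} By H\"older's inequality and \eqref{Mom}, for any $c_0>0$,
\[
\|\psi_{k,0}\|_q\leq\de^{-c_0k}+C\,\dP(|\psi_{k,0}|>\de^{-c_0k})^{1/q-1/r} .
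\]
It is thus enough to bound this probability for some $c_0$. By \eqref{Lyap}, there are $m\geq1$ and $\epsilon>0$ such that $f_0(b_1,\dots,b_m)=\ln(\epsilon+\|A_m\cdots A_1\|)$ has a negative mean. The function $f_0$ is continuous, and $\ln\epsilon\leq f_0(x)\leq C+m\ln(1+|x|)$. For $K\geq m$, the function
\[
f(x)=\sup_y\,\{f_0(y)-K\ln(1+|x-y|)\}
\]
is $K$-Lipschitz and obeys the same bounds. It decreases to $f_0$ as $K\to+\infty$. Fix $K$ such that $\dE[f(b_1,\dots,b_m)]=-5c_0m$ with $c_0>0$.

Define $\tilde b_t$ by replacing $\alpha_{i,j}$ with $(1-j/J)^+\alpha_{i,j}$ for $i\in\cI$. Put $h_t=b_t-\tilde b_t$ and $B_k=\sum_{t=1}^k|h_t|^2$. As $J\to+\infty$, we have $\dE[|h_0|^2]\to0$, while the transfer functions of $h$ stay bounded by $2\max_i\|a_i\|_\infty$. For large $J$, we thus have $\dE[f(\tilde b_1,\dots,\tilde b_m)]\leq-4c_0m$. Now
\[
\ln|\psi_{k,0}|\leq\sum_{0\leq l<\lfloor k/m\rfloor}f(\tilde b_{lm+1},\dots,\tilde b_{lm+m})+K\sqrt{kB_k}+\sum_{k-m<t\leq k}\ln^+\|A_t\| .
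\]
The first sum splits into finitely many sums of i.i.d. variables with an exponential moment. It therefore exceeds $-3c_0k$ with exponentially small probability. The last sum exceeds $c_0k$ with exponentially small probability, by Markov's inequality. It remains to bound $\dP(B_k>(c_0/K)^2k)$ for some large $J$.

In case (b), we have $B_k\in\cP_2$ and $\Var(B_k)=O(k)$. Indeed, if $(\beta_j)$ are the weights of $h_{i,t}$, then
\[
\Cov(h_{i,0}^2,h_{i,t}^2)=2\Cov(h_{i,0},h_{i,t})^2+(\dE[\eta_{i,0}^4]-3)\sum_j\beta_j^2\beta_{j+t}^2 ,
\]
which is absolutely summable in $t$. By Lemma \ref{LemHyp}, $\|B_k-\dE[B_k]\|_w=O(\sqrt k)$ for all finite $w$. Once $\dE[|h_0|^2]<(c_0/K)^2$, the probability decays faster than any power of $k$.

In case (a), let $\Sigma$ be the covariance matrix of $\mathbf h=(h_1,\dots,h_k)$. Its norm is bounded uniformly in $k$ and $J$. With an independent standard Gaussian vector $G$, we get
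\[
\dE[\de^{\lambda B_k}]=\dE[\de^{\sqrt{2\lambda}\,G^\top\mathbf h}]\leq\dE[\de^{C\lambda G^\top\Sigma G}]\leq\exp\big(2C\lambda k\,\dE[|h_0|^2]\big),
\]
for a fixed $\lambda>0$ such that $C\lambda\|\Sigma\|\leq1/4$. For large $J$, the probability is thus exponentially small. The same computation gives $\dE[\exp(\lambda\sum_{t=1}^k(b_{i,t}-\theta_i)^2)]\leq C^k$ for $i\in\cI$. For $i\notin\cI$, we have $1+|b_{i,t}|\leq C\prod_{j=0}^d(1+|\eta_{i,t-j}|)$. By independence, these two bounds give \eqref{Crude}.

\emph{Case \textnormal{(c)}.} We enlarge the state, as in the Markovian representation of bilinear models \cite{Ph}. Let $\Xi_t$ be the vector of the products $\psi_{t-l,0}\,\mu$, where $0\leq l<p$ and $\mu$ is a monomial in the vectors $\eta_t,\dots,\eta_{t-d+1}$ of degree at most $d-j$ in $\eta_{t-j}$. By \eqref{Rec}, $\Xi_t=M_t\Xi_{t-1}$ for $t\geq1$, where the matrix $M_t$ is a fixed function of $\eta_t$. These matrices are i.i.d. and independent of $\Xi_0$. We order the coordinates so that $\psi_{t,0}=e_1^\top\Xi_t$. For a deterministic vector $x$, put
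\[
\phi_k(x)=\sum_{t\geq k}\dE[(e_1^\top M_t\cdots M_1x)^4],\qquad\text{so that}\qquad\phi_{k+m}(x)=\dE[\phi_m(M_k\cdots M_1x)] .
\]
On the subspace $\{\phi_0<+\infty\}$, the $\phi_k^{1/4}$ are seminorms, dominated by $\phi_0^{1/4}$ and tending to $0$ pointwise. The dimension is finite, so there is $m$ such that $\phi_m\leq\phi_0/2$ on this subspace. The inequality is trivial outside of it. Hence $\phi_{k+m}\leq\phi_k/2$ for all $k$, and
\[
\dE[\psi_{k,0}^4]\leq\dE[\phi_k(\Xi_0)]\leq2^{-\lfloor k/m\rfloor}\sum_{t\geq0}\dE[\psi_{t,0}^4] .
\]
The last series is finite. Indeed, Jensen's inequality given the coefficients shows that $\dE[X_0^4]\geq\sigma^4\,\dE[(\sum_s\psi_{0,s}^2)^2]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews, 1984]{An} Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.}, 21:930--934.

\bibitem[Arcones, 1994]{Ar} Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 22:2242--2274.

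\bibitem[Avram and Fox, 1992]{AF} Avram, F. and Fox, R. (1992). Central limit theorems for sums of Wick products of stationary sequences. \emph{Trans. Amer. Math. Soc.}, 330:651--663.

\bibitem[Boubacar Ma\"inassara et al., 2026]{BBR} Boubacar Ma\"inassara, Y., Bra, A., and Rabehasaina, L. (2026). Asymptotic properties for weak Markov-switching AR$(p)$ models. arXiv:2611.18362.

\bibitem[Bougerol and Picard, 1992]{BP} Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.}, 20:1714--1730.

\bibitem[Breuer and Major, 1983]{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivar. Anal.}, 13:425--441.

\bibitem[Carleson, 1966]{Ca} Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. \emph{Acta Math.}, 116:135--157.

\bibitem[Cuny, 2015]{Cu} Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. \emph{Bernoulli}, 21:374--400.

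\bibitem[Davis and Mikosch, 1998]{DM} Davis, R. A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Ann. Stat.}, 26:2049--2080.

\bibitem[Debaly and Truquet, 2021]{DT} Debaly, Z. M. and Truquet, L. (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. \emph{Econometric Theory}, 37:1135--1172.

\bibitem[Efron and Stein, 1981]{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Stat.}, 9:586--596.

\bibitem[Giraitis, 1985]{Gi} Giraitis, L. (1985). Central limit theorem for functionals of a linear process. \emph{Lithuanian Math. J.}, 25:25--35.

\bibitem[Karlsen, 1990]{Ka} Karlsen, H. A. (1990). Existence of moments in a stationary stochastic difference equation. \emph{Adv. Appl. Probab.}, 22:129--146.

\bibitem[Lovas and Truquet, 2025]{LT} Lovas, A. and Truquet, L. (2025). Mixing properties of some Markov chains models in random environments. arXiv:2509.16118.

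\bibitem[Nicholls and Quinn, 1982]{NQ} Nicholls, D. F. and Quinn, B. G. (1982). \emph{Random Coefficient Autoregressive Models: An Introduction}. Lecture Notes in Statistics 11. Springer, New York.

\bibitem[Orey, 1958]{Or} Orey, S. (1958). A central limit theorem for $m$-dependent random variables. \emph{Duke Math. J.}, 25:543--546.

\bibitem[Pham, 1985]{Ph} Pham, D. T. (1985). Bilinear Markovian representation and bilinear models. \emph{Stoch. Process. Appl.}, 20:295--306.

\bibitem[Pro\"ia and Soltane, 2018]{PS18} Pro\"ia, F. and Soltane, M. (2018). A test of correlation in the random coefficients of an autoregressive process. \emph{Math. Meth. Stat.}; arXiv:1606.06772.

\bibitem[Pro\"ia and Soltane, 2020]{PS20} Pro\"ia, F. and Soltane, M. (2020). Comments on the presence of serial correlation in the random coefficients of an autoregressive process. arXiv:2005.13951.

\bibitem[Rio, 2009]{Ri} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163.

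\bibitem[Tj{\o}stheim, 1986]{Tj} Tj{\o}stheim, D. (1986). Some doubly stochastic time series models. \emph{J. Time Ser. Anal.}, 7:51--72.

\bibitem[Wu, 2005]{Wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154.

\end{thebibliography}

\end{document}
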